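# A Nearly Linear Round Lower Bound for Optimal Consecutive Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel network generators balance their load by cutting a chain of $n$ tasks into $P$ consecutive parts. The uniform cost partitioning (UCP) scheme of Alam and Khan does this with one prefix sum. Its heaviest part exceeds the optimum by at most $c_{\max}$, the largest task cost. We show how far this can be improved when the tasks are distributed over $P$ processors and messages are arbitrary. For general costs, and for all constants $\varepsilon,\alpha>0$, finding an optimal partition needs $P^{1-\varepsilon}$ rounds once $n$ is a large enough polynomial in $P$. This holds even if every processor broadcasts $P^\alpha$ bits per round, and the exponent 1 is optimal. For $n\ge P^2$ and any constant $\delta>0$, reducing the error to $(1-\delta)c_{\max}$ already needs $P^{\Omega(1)}$ rounds or $P^{\Omega(1)}$ bits per processor per round. Sorted costs, such as those of the Chung–Lu model, are easier. If they are polynomially bounded positive integers, we find an optimal partition in polylogarithmically many rounds of $O(P\log n)$ bits each.

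## I. Introduction

A distributed computation is only as fast as its most heavily loaded processor. Often the tasks have a fixed order and each processor must receive an interval of them. Minimizing the largest load is then the *chains-on-chains partitioning* (CCP) problem. Sequentially it is well understood. There are algorithms based on bisection and parametric search [2], [3], and one that takes linear time [4].

Alam and Khan [1] met CCP while parallelizing the generation of Chung–Lu (CL) random networks. They observed that a sequential partitioner would spoil their speedup, and that they knew of no parallel one. Their UCP scheme places the boundaries where the cumulative cost crosses multiples of the average load. It takes $O(n/P+P)$ time, and they suggest that it may be useful well beyond network generation. UCP does not find the optimum, however. Like the related heuristics in [2], it guarantees only an additive error of $c_{\max}$. Exact methods place the boundaries one after another, and scalable implementations combine them with heuristics [5]. It is natural to ask whether a better parallel algorithm could remove the error, or at least shrink it.

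Earlier lower bounds concern other resources or other problems. Konrad and Kozma [6] bound the space of one-pass streaming algorithms for CCP. Yang, Harsh and Solomonik [7] prove an $\Omega(\log^* P)$ round bound for choosing splitters by sampling in parallel sorting. We know of no published lower bound on the number of rounds for CCP. The bounds for pointer chasing [8], [9] do not apply directly, because the map from one boundary to the next is monotone, while the hard pointer chasing instances are not.

In this paper we prove three results.

- **Optimal partitions (Theorem 3).** For all $\varepsilon,\alpha>0$ there is a $\gamma$ such that, for large $P$ and $n\ge P^\gamma$, an optimal partition needs $P^{1-\varepsilon}$ rounds at $P^\alpha$ bits per processor per round. The algorithm may be randomized and may send arbitrary functions of its data. The costs are polynomially bounded integers, for which $O(P\log n)$ rounds suffice.
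- **The error of UCP is a threshold (Theorem 5).** Error $c_{\max}$ takes one broadcast round. For constant $\delta>0$, large $P$ and $n\ge P^2$, error $(1-\delta)c_{\max}$ needs polynomially many rounds or polynomially long messages. The exponent that we obtain here is very small.
- **Sorted costs (Theorem 6).** For non-increasing positive integer costs with total $Z$, an optimal partition takes $O(\log^3 Z)$ rounds of $O(P\log Z)$ bits each. On a $P$-processor CREW PRAM it takes $O(n/P+\log^4 Z)$ time.

The lower bounds thus apply to UCP as a general load balancer, and the third result improves it in its original application. The lower bounds count communication rounds. They do not exceed the $n/P$ time that a processor needs to read its own input.

The main idea is that a chain of monotone maps can run a reversible program. Inserting a computed bit into a string preserves lexicographic order, and so does undoing the insertion. Bennett's method of uncomputing [10] keeps the strings of logarithmic length, so the instance has polynomial size. The function that we compute has a dependency graph like that of Cohen and Pietrzak [11]. We analyze it with the density-restoring partition of Göös, Pitassi and Watson [12], which Mao, Yang and Zhang [9] applied to pointer chasing.

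Section II fixes the model. Section III proves a round lower bound for a function defined on a tree, and Section IV embeds this function in CCP. Section V treats sorted costs, and Section VI concludes. Three auxiliary lemmas are in the Appendix.

## II. Preliminaries and Notations

Logarithms are to base 2. The tasks have positive integer costs $c_0,\dots,c_{n-1}$. We write $C(x)=\sum_{u<x}c_u$ and $Z=C(n)$. A *partition* is a sequence of boundaries $0=n_0\le n_1\le\dots\le n_P=n$. Part $i$ has *load* $C(n_{i+1})-C(n_i)$. The largest load is the *bottleneck*, and OPT is the least possible bottleneck. The *error* of a partition is its bottleneck minus OPT.

As in [1], $P$ divides $n$, and processor $i$ holds the $i$-th *block* of $N=n/P$ consecutive tasks. In a *round* with *bandwidth* $b$, all processors simultaneously broadcast $b$ bits each. Local computation is free and random bits are shared. A round can simulate any message-passing step in which each processor sends at most $b$ bits, addresses included. Each boundary must be output by at least one processor. On every input, with probability at least $2/3$, the outputs must form one partition of the required quality.

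**UCP.** After one round in which the block totals are broadcast, each processor knows $C$ on its own block. It can then output the boundaries $n_i=\max\{x:C(x)<iZ/P\}$, $0<i<P$, that fall there. Every load is at most $Z/P+c_{\max}\le \mathrm{OPT}+c_{\max}$.

**The standard exact algorithm.** For $B\ge c_{\max}$ let
$$f(x)=\max\{y\le n: C(y)-C(x)\le B\}.$$
Then $\mathrm{OPT}\le B$ if and only if $f^P(0)=n$, and in that case the iterates form a partition with bottleneck at most $B$ [2]. Each application of $f$ takes one round. Bisection on $B$ therefore finds an optimal partition in $O(P\log Z)$ rounds with bandwidth $O(\log Z)$.

## III. A Tree Function That Needs Many Rounds

Consider the complete $k$-ary tree of depth $d$, which has $K=k^d$ leaves. Its nodes are the words over $\{0,\dots,k-1\}$ of length at most $d$. Let $\lambda(v)$ be the sum of the letters of $v$.

Each leaf $\ell$ has a table $T_\ell:\{0,1\}^{\lambda(\ell)}\to\{0,1\}$. We define $F_v:\{0,1\}^{\lambda(v)}\to\{0,1\}$ for every node $v$. At a leaf, $F_\ell=T_\ell$. At an inner node,
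$$F_v(a)=y_{k-1},\qquad\text{where } y_j=F_{vj}(a\,y_0\cdots y_{j-1})\ \text{ for } 0\le j<k .$$
The value at the root is a single bit $F$.

Evaluating $F$ reads one entry of each table, from left to right. We call the address read in $T_\ell$ the *true address* of $\ell$. Let $\mathrm{last}(u)$ be the rightmost leaf under $u$. Let $\mathrm{Left}(v)$ be the set of left siblings of $v$ and of its ancestors. The true address of $\ell$ consists of the bits read at the leaves $\mathrm{last}(u)$, $u\in\mathrm{Left}(\ell)$. The bit $F$ is the last bit read.

Each table is held by its own player. In every round all players simultaneously broadcast $\beta$ bits each, and the output is a function of the transcript.

**Theorem 1.** *Let $k\ge2$, $d\ge1$ and $\kappa\ge10$ be integers with $k\ge2\kappa\log k$ and $100\,k^{3d}(\beta+2)\le2^{\kappa d}$. A protocol that computes $F$ with probability at least $2/3$ on uniformly random tables has at least $(k/12\kappa)^d$ rounds.*

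*Proof.* By averaging we may assume that the protocol is deterministic. Let it have $R$ rounds. We may assume $R\le K$. Put $g=\kappa d$ and $\rho=1/(8K)$.

**Exposing entries.** We let the players reveal extra information. Given the history so far, the possible inputs will form a product $\prod_\ell X_\ell$. Each player will also have a set $Q_\ell$ of *exposed* addresses, initially empty, on which all tables of $X_\ell$ agree.

In a round, player $\ell$ computes its message and restricts $X_\ell$ to the tables that give this message. It applies Lemma 7 (Appendix) to the restricted set, viewed on the unexposed addresses. It announces the part that contains $T_\ell$, and the coordinates fixed in that part become exposed. The announcement depends only on $T_\ell$ and on earlier rounds. Hence, given any history, the tables are independent and uniform on the sets $X_\ell$. Each unexposed entry takes each value with probability at most $2^{\rho-1}$.

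Let $D_\ell$ be the number of unexposed addresses minus $\log|X_\ell|$. It starts at 0 and is never negative. A message raises its expectation by the entropy of the message, which is at most $\beta$. By Lemma 7, an announcement raises the expectation of $D_\ell+\rho|Q_\ell|$ by at most 2. At the end, therefore,
$$\mathbb E\sum_\ell|Q_\ell|\le 8K^2R(\beta+2).\tag{1}$$

**Comparison with fair bits.** Fix a history $\mathcal H$. Let $\Pr^*$ be the distribution in which exposed entries have their known values and all other entries are independent fair bits. The sequence $\omega\in\{0,1\}^K$ of bits read determines all true addresses. Its probability is thus a product with one factor per table, and
$$\Pr[\omega\mid\mathcal H]\le2^{\rho K}\,{\Pr}^*[\omega]\le1.1\,{\Pr}^*[\omega].\tag{2}$$

**Early leaves.** Let $\tau(\ell)$ be the round in which the true address of $\ell$ is exposed, or $\infty$ if it never is. Put $\tau(u)=\tau(\mathrm{last}(u))$. Call $\ell$ *early* if $\tau(\ell)<\infty$ and at least $g$ nodes $u\in\mathrm{Left}(\ell)$ have $\tau(u)\ge\tau(\ell)$.

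Fix $\ell$, a round $t$, the history $\mathcal H$ before round $t$, and the table $T_\ell$. These determine the set $J$ of addresses that player $\ell$ exposes in round $t$. For $a\in J$, let $E_a$ be the event that both of the following hold:

- the true address of $\ell$ is $a$;
- at least $g$ of the entries read at the leaves $\mathrm{last}(u)$, $u\in\mathrm{Left}(\ell)$, are unexposed in $\mathcal H$.

If $\ell$ is early and $\tau(\ell)=t$, then some $E_a$ occurs. The event $E_a$ depends only on tables to the left of $\ell$, so conditioning on $T_\ell$ does not affect it.

Reveal the bits read from left to right under $\Pr^*$. The first $g$ times that an unexposed entry is read at one of these leaves, a fresh fair bit has to equal a prescribed bit of $a$. Hence $\Pr^*[E_a]\le2^{-g}$. Summing over $a$, $t$ and $\ell$, and using (1) and (2), we get
$$\Pr[\text{some leaf is early}]\le1.1\cdot2^{-g}\cdot8K^2R(\beta+2)\le0.088 .$$

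**Counting rounds.** The final history determines the output. Under $\Pr^*$, the last entry read is unexposed and equal to the output with probability at most $1/2$. By (2), the probability that the output is correct and $\tau(\mathrm{root})=\infty$ is at most $0.55$.

Since $0.55+0.088<2/3$, some input has $\tau(\mathrm{root})\le R$ and no early leaf. Lemma 8 (Appendix) now gives
$$R\ge\frac{(k/2)^{d-2g/k}}{\binom{d+g}{d}}\ge\frac{(k/4)^d}{(e(\kappa+1))^d}\ge\Big(\frac{k}{12\kappa}\Big)^d .$$
Here we used $(k/2)^{2\kappa/k}\le2$ and $\kappa\ge10$. ∎

## IV. Lower Bounds for Consecutive Partitioning

### A. Computing with Order-Preserving Operations

Our program acts on one binary string. For a leaf $\ell$ and an integer $\sigma\ge0$, the *insertion* $\mathrm{Ins}(\ell,\sigma)$ is the map
$$a\,s\ \mapsto\ a\,T_\ell(a)\,s\qquad(|a|=\lambda(\ell),\ |s|=\sigma).$$
A *deletion* is the inverse of an insertion and is defined on the image of that insertion. To invert a sequence of operations, we reverse it and exchange insertions with deletions. Algorithm 1 follows Bennett [10].

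**Algorithm 1** Reversible evaluation

```
procedure EVAL(v, σ)
  if v is a leaf then Ins(v, σ)
  else
    for j = 0 to k-1 do        EVAL(vj, σ)
    for j = k-2 down to 0 do   the inverse of EVAL(vj, σ+1)
```

By induction, $\mathrm{EVAL}(v,\sigma)$ turns $a\,s$ into $a\,F_v(a)\,s$. Indeed, the first loop produces $a\,y_0\cdots y_{k-1}\,s$. The second removes $y_{k-2},\dots,y_0$ and treats $y_{k-1}s$ as the suffix.

The *program* consists of $\mathrm{EVAL}(\mathrm{root},0)$, then the identity map on $\{0,1\}$, then the inverse of $\mathrm{EVAL}(\mathrm{root},0)$. We call the identity map the *middle operation*. The program starts and ends with the empty string, and at the middle operation the string is $F$.

The program has $2(2k-1)^d+1\le2(2k)^d$ operations. Their leaves, types and parameters $\sigma$ do not depend on the tables. We always have $\sigma\le d$, so all strings have length at most $M=kd+1$.

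We identify a string with the integer obtained by appending zeros up to length $M$. Each operation is then a strictly increasing map $\varphi:D\to\{0,\dots,2^M-1\}$ that depends on at most one table.

For an operation at leaf $\ell$, put $W=2^{M-\lambda(\ell)}$. For the middle operation, put $W=2^M$. Call the intervals $[jW,(j+1)W)$ *cells*. Every cell contains at most $2^d$ points of $D$, and $\varphi$ keeps each point in its cell.

### B. Layered Instances

Let $L$ be an integer. Let $A_0,\dots,A_P\subset[0,L-1]$ be finite sets containing 0, called *layers*. Choose offsets $x_i\in A_i\cap[2,L-2]$.

Mark the points of the sets $iL+A_i$ that lie in $[x_0,\,PL+x_P]$. The tasks are the intervals between consecutive marks, and their costs are their lengths. Block $i$ consists of the tasks in $[iL,(i+1)L]$, except that the last block extends to $PL+x_P$.

Assume $N\ge2\max_i|A_i|$. We give block $i$ exactly $N$ tasks by marking the first few multiples of $1/N$ in the open interval $((i+1)L-1,\,(i+1)L)$. In the end we multiply all costs by a common denominator.

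The *planted partition* has its boundaries at the marks $iL+x_i$. Its loads are $L+x_{i+1}-x_i$. For $0<i<P$, let $iL+x_i^-$ and $iL+x_i^+$ be the marks just before and just after $iL+x_i$.

**Lemma 2.** *Every partition other than the planted one has bottleneck at least*
$$L+\min_{0<i<P}\min\{x_i^+-x_{i-1},\ x_{i+1}-x_i^-\}.$$

*Proof.* Suppose that some boundary lies to the right of the planted one, and let $i$ be the first such index. Then part $i-1$ contains the planted part $i-1$ and the task after it.

Otherwise, let $i$ be the last index whose boundary lies to the left of the planted one. Then part $i$ contains the planted part $i$ and the task before it. ∎

**From partitions to $F$.** Call an object *public* if it does not depend on the tables. Both constructions below have these properties:

- each layer depends on at most one table;
- $A_0$, $A_P$, $x_0$ and $x_P$ are public;
- there is a public layer $A_{i^*}$, with public index, in which $x_{i^*}$ is one of two public points according to the value of $F$.

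The planted boundary $n_{i^*}=i^*N+|\{a\in A_{i^*}:a<x_{i^*}\}|$ then determines $F$.

Suppose that an algorithm finds the planted partition in $R$ rounds with bandwidth $b$. Player $\ell$ simulates the processors whose blocks depend on $T_\ell$, and everyone simulates the processors with public blocks. In one more round, a player that has obtained $n_{i^*}$ announces $F$. If at most $S$ layers are not public, this is a protocol for $F$ with $R+1$ rounds and $\beta\le Sb$.

### C. Optimal Partitions

A greedy part with load at most $L$ can only lower the offset, and it stops at the first mark that it meets. We therefore carry out each operation as a sequence of interlacing downward moves.

**Theorem 3.** *For all $\varepsilon\in(0,1)$ and $\alpha>0$ there is a $\gamma$ such that the following holds for all large $P$ and all multiples $n\ge P^\gamma$ of $P$. Every randomized algorithm with bandwidth $P^\alpha$ that finds an optimal partition on all inputs with $Z\le n^2$ needs at least $P^{1-\varepsilon}$ rounds. This holds even if it is told OPT.*

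*Proof.* **One operation.** Let $\varphi$ have domain $p_1<\dots<p_r$ and cell width $W$. Put $q=2^d$. For $0\le t\le2q$ define
$$p_j(t)=\max\Big\{\varphi(p_j)-W,\ \ p_{j-t}+\frac t{2q}\Big\},$$
where the second term is omitted if $j\le t$.

The integer $\varphi(p_j)-W$ lies in the cell just below that of $p_j$, so $p_j(0)=p_j$. Two cells hold at most $2q$ points, so $p_{j-2q}$, if it exists, lies at least two cells below $p_j$. Hence $p_j(2q)=\varphi(p_j)-W$. Comparing the maxima term by term gives
$$p_j(t)\le p_j(t-1)<p_{j+1}(t)\qquad(1\le t\le2q).\tag{3}$$

**The layers.** For each operation, let $o$ be 2 plus the sum of the widths $W$ of this operation and all later ones. The operation contributes the $2q+1$ layers
$$\{0\}\cup\{o+p_j(t):1\le j\le r\},\qquad t=0,\dots,2q.$$
The offset in layer $t$ is $o+p_j(t)$, where $p_j$ is the string to which the program actually applies the operation. The last offset of one operation equals the first offset of the next.

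There are at most $6(4k)^d$ such layers. Let $d$ be the largest integer with $6(4k)^d<P$, and use these layers as $A_1,A_2,\dots$ in order. Set $x_0=x_1$ and $A_0=\{0,x_0\}$. Let all remaining layers be $\{0,2\}$, with offset 2.

With $L=(P+1)2^M+4$, all nonzero points of the layers lie in $[2,L-2]$. The first layer of the middle operation serves as $A_{i^*}$.

**Uniqueness.** The offsets never increase and $x_0=x_1$, so the planted bottleneck is exactly $L$.

We claim that $x_i^+>x_{i-1}$ and $x_i^-<x_{i+1}$ for $0<i<P$. Each inequality is trivial when the two consecutive offsets involved are equal. Otherwise the two layers belong to one operation. If the neighboring mark is another point $o+p_{j\pm1}(t)$, the inequality follows from (3). If it is not, then $x_i^+>L-1$ or $x_i^-=0$, respectively.

By Lemma 2, the planted partition is the only optimal one. Moreover, $\mathrm{OPT}=L$ is public.

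**Parameters.** Put $\kappa=\lceil2(\alpha+5)\log k\rceil$. Fix $k\ge8$ so large that
$$k\ge2\kappa\log k\qquad\text{and}\qquad k/(12\kappa)\ge(4k)^{1-\varepsilon/2}.$$
For large $P$ we have $P\le6(4k)^{d+1}\le k^{2d}$. With $\beta\le P^{\alpha+1}$, this gives
$$100\,k^{3d}(\beta+2)\le P^{\alpha+5}\le2^{\kappa d}.$$
Theorem 1 applies, and for large $P$
$$R+1\ge(4k)^{d(1-\varepsilon/2)}\ge(P/24k)^{1-\varepsilon/2}\ge P^{1-\varepsilon}+1 .$$

Finally, take $\gamma=k+3$. Since $2^M\le2P^k$, we have $N\ge2(2^M+1)\ge2\max_i|A_i|$. All marks are multiples of $1/(2qN)$. After scaling, $Z\le(P+1)L\cdot2qN\le P^{k+3}n\le n^2$. ∎

By the algorithm in Section II, the exponent $1-\varepsilon$ cannot be replaced by any constant above 1. The theorem also gives a time bound when the cumulative costs are already available, as they are when UCP starts to search for boundaries.

**Corollary 4.** *For all $\varepsilon\in(0,1)$ and $\alpha>0$ there is a $\gamma$ such that the following holds for large $P$, $n=P^\gamma$ and $Z\le n^2$. A randomized CRCW PRAM with $P^\alpha$ processors, given the array $C$, needs $P^{1-\varepsilon}$ steps to find an optimal partition.*

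*Proof.* The block totals of the instances above are public, so processor $i$ knows $C$ on its block. Let every processor simulate the whole PRAM. The entries of $C$ read in one step are broadcast by their holders in one round, with bandwidth $O(P^\alpha\log n)\le P^{\alpha+1}$. Apply Theorem 3 with $\alpha+1$. ∎

### D. Partitions with Error Below $c_{\max}$

To tolerate a large error, we put a task of maximum cost on each side of every planted boundary. The offsets must then move slowly. We arrange that the long moves are public, so that few processors hold any information about the tables.

**Theorem 5.** *Let $\delta\in(0,1)$ and $\theta=1/2100$. For all large $P$ and all multiples $n\ge P^2$ of $P$, the following holds. Every randomized algorithm with bandwidth $P^\theta$ that finds a partition with error at most $(1-\delta)c_{\max}$ on all inputs with $Z\le n^2$ needs at least $P^\theta$ rounds.*

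*Proof.* **Stages.** For an insertion $\mathrm{Ins}(\ell,\sigma)$ put $z=M-\lambda(\ell)-1-\sigma\ge0$. We split the insertion into three strictly increasing *stages*:
$$a\,s\mapsto a\,0^z\,0\,s,\qquad a\,0^z\,0\,s\mapsto a\,0^z\,T_\ell(a)\,s,\qquad a\,0^z\,y\,s\mapsto a\,y\,s.$$
The third stage is defined for both values of $y$. A deletion is split into the inverse stages in reverse order. The middle operation is a single public stage.

The first and third stages and their inverses are public, and they move every point by at most $\Delta=2^M$. The second stage and its inverse move every point by at most $\Delta=2^d$.

**The layers.** Put $H=\lceil3/\delta\rceil$ and $L=2^{M+1}+2$. A stage $\varphi:D\to\mathbb Z$ contributes one layer for each $t=0,\dots,2H\Delta$. The *centers* of layer $t$ are the points
$$2+2p+\frac{t\,(\varphi(p)-p)}{H\Delta},\qquad p\in D.$$
They lie in $[2,L-2]$ and are at least 2 apart. Each moves by at most $1/H$ from one layer to the next.

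A layer consists of the points $x-1,x,x+1$ for each center $x$, together with all integers of $[0,L-1]$ at distance at least 1 from every center. Its offset is the center that comes from the actual string.

There are at most $2(2k)^d\cdot9H2^M=36H(2k\cdot2^k)^d$ such layers. At most $S=6H(4k)^d$ of them are not public. Let $d$ be the largest integer with $36H(2k\cdot2^k)^d<P$, and use these layers as $A_1,A_2,\dots$ in order. Layer $A_0$ and all remaining layers have the single center 2. The first layer of the middle operation serves as $A_{i^*}$.

**The gap.** No task is longer than 1. Indeed, a longer task would contain an unmarked integer in its interior. That integer would be at distance less than 1 from a center, and hence inside a task of length 1.

We also have $x_i^\pm=x_i\pm1$, so $c_{\max}=1$ before scaling. The planted bottleneck is at most $L+1/H$. By Lemma 2, every other partition has bottleneck at least $L+1-1/H$. Since $2/H<\delta$, only the planted partition has error at most $1-\delta$.

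**Parameters.** Take $k=2^{11}$ and $\kappa=64$, so that $k\ge2\kappa\log k$. Then $P\le36H\,2^{2060(d+1)}$, and hence $P^\theta\le2^d-1$ for large $P$. We have $\beta\le SP^\theta\le6H\,2^{14d}$, so $100\cdot2^{33d}(\beta+2)\le2^{64d}$ for large $P$. Theorem 1 gives
$$R+1\ge(2048/768)^d\ge2^d\ge P^\theta+1 .$$

Finally, $H2^M\le P/18$. Thus $L\le P$ and $2|A_i|\le2(L+3\cdot2^M)\le P\le N$. All marks are multiples of $1/(H2^MN)$. After scaling, $Z\le(P+1)L\cdot H2^MN\le P^2n\le n^2$. ∎

## V. Optimal Partitions for Sorted Costs

In the CL generator of [1], node $u$ has cost $1+w_u\sum_{v>u}w_v/\sum_v w_v$, where the weights $w_u$ are non-increasing. These costs are non-increasing too. For integer weights below $n$, multiplying by $\sum_v w_v$ makes them positive integers with $Z=n^{O(1)}$.

For sorted costs, the relevant part of the greedy map $f$ has a short description. Fix $B\ge c_0$ and a greedy boundary $s<n$, and put $c=c_s$. Let $e$ be the least index with $c_e\le c/2$, or $e=n$ if there is none. Let $e'$ be the least $x\ge s$ with $f(x)\ge e$. For $0\le j<P$ define the *window*
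$$I_j=\{x:\ s\le x<e',\ \ jB-Pc\le C(x)-C(s)\le jB\}.$$

A greedy part that starts at or after $s$ and ends before $n$ has load in $(B-c,B]$. Hence $f^j(s)\in I_j$ whenever $j<P$ and $f^j(s)<e'$.

The function $\mathrm{len}(x)=f(x)-x$ is non-decreasing on $[s,e')$, because shifting a part to the right does not increase its load. Write each nonempty window as $I_j=[l_j,r_j]$. Lemma 9 (Appendix) shows that
$$\sum_j\big(\mathrm{len}(r_j)-\mathrm{len}(l_j)\big)\le7P.\tag{4}$$
So the windows split into at most $8P$ intervals in total, and $f$ is a translation on each of them.

**Theorem 6.** *For non-increasing positive integer costs, an optimal partition can be found deterministically in $O(\log^3Z)$ rounds, with $O(P\log Z)$ bits broadcast in total per round. It can also be found in $O(n/P+\log^4Z)$ time on a CREW PRAM with $P$ processors.*

*Proof.* We bisect on $B\in[c_0,Z]$, and for each $B$ we compute the greedy boundaries in *epochs*. Consider an epoch that starts at $s$.

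Binary searches in $C$ find $e$, $e'$, the windows, and the values of $\mathrm{len}$ at their endpoints. Next, for every $j$ and every integer $m\in(\mathrm{len}(l_j),\mathrm{len}(r_j)]$, we search for the least $x\in I_j$ with $\mathrm{len}(x)\ge m$. This condition says that $x+m\le n$ and $C(x+m)-C(x)\le B$, so testing it takes two lookups. By (4), the epoch needs $O(\log n)$ batches of $O(P)$ lookups in $C$.

We now know $f$ on all windows. We follow the iterates of $s$ until one reaches $e'$ or all $P$ parts are used. In the first case, if a part remains, one more application of $f$ reaches $e$. Either the chain is then exhausted, or the next epoch starts at a task of cost at most $c/2$. So there are at most $1+\log Z$ epochs for each $B$.

In the broadcast model, the block totals are sent first. After that, each batch of lookups takes one round, and the iterates are followed locally. As $n\le Z$, the first claim follows.

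On a PRAM, we compute $C$ in $O(n/P+\log P)$ time. To follow the iterates, we compose the partial maps $f|_{I_j}$ in a balanced binary tree. Each is increasing and is given by a sorted list of translated intervals. The composition of two such maps has at most as many intervals as the two together. Binary searches and a prefix sum therefore process one level of the tree in $O(\log P)$ time. A top-down pass then finds all iterates of $s$ in the epoch. An epoch takes $O(\log n+\log^2P)$ time, which gives the second claim. ∎

## VI. Conclusion

For general costs, no algorithm with polylogarithmic rounds and bandwidth improves the additive guarantee of UCP by a constant factor. On large enough polynomial-size inputs, removing the error altogether needs almost as many rounds as placing the boundaries one at a time. For the sorted costs of the CL model with integer weights, the error can be removed in polylogarithmically many rounds. We have not determined the right exponent in Theorem 5, or the best dependence of $\gamma$ on $\varepsilon$ in Theorem 3.

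## Appendix

The first lemma is a form of the density-restoring partition of [12]. We include its short proof. For a nonempty $X\subseteq\{0,1\}^I$, write $D(X)=|I|-\log|X|$.

**Lemma 7.** *Let $0<\rho<1$. The set $X$ can be partitioned into parts $X_j$, with associated sets $J_j\subseteq I$, such that:*

1. *all members of $X_j$ agree on $J_j$;*
2. *in a uniform member of $X_j$, each coordinate outside $J_j$ takes each value with probability at most $2^{\rho-1}$;*
3. *if $X_j$ is the part of a uniform member of $X$, and $X_j'$ is its projection to $I\setminus J_j$, then $\mathbb E[D(X_j')+\rho|J_j|]\le D(X)+2$.*

*Proof.* Let $Y_j$ be what remains after the first $j-1$ parts are removed. Choose an inclusion-maximal $J_j$ such that some assignment to $J_j$ has probability at least $2^{(\rho-1)|J_j|}$ in $Y_j$. The empty set qualifies, so a maximal set exists. Let $X_j$ consist of the members of $Y_j$ with this assignment.

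Property 1 is clear, and property 2 follows from maximality. The size of $X_j$ gives
$$D(X_j')+\rho|J_j|\le D(X)+\log(|X|/|Y_j|).$$
The expectation of the last term is at most $\int_0^1\log(1/y)\,dy<2$. ∎

**Lemma 8.** *Let $\tau$ map the leaves to $\{1,\dots,R,\infty\}$, and put $\tau(u)=\tau(\mathrm{last}(u))$. Suppose that $\tau(\mathrm{root})\le R$. Suppose also that for every leaf $\ell$ with $\tau(\ell)<\infty$, at most $g$ nodes $u\in\mathrm{Left}(\ell)$ have $\tau(u)\ge\tau(\ell)$. Then $R\ge(k/2)^{d-2g/k}\big/\binom{d+g}{d}$.*

*Proof.* Call a node *kept* if $\tau$ never increases along the path from the root to it. The last child of a kept node is kept, and kept nodes have $\tau\le R$.

**There are many kept leaves.** For a kept node $v$, let $\mu(v)$ count the nodes of $\mathrm{Left}(v)$ that are not kept. If $\ell$ is a kept leaf, each such node $u\in\mathrm{Left}(\ell)$ has a kept parent $u'$, which is an ancestor of $\ell$. Thus $\tau(u)>\tau(u')\ge\tau(\ell)$, and so $\mu(\ell)\le g$.

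We claim that a kept node $v$ of height $h$ has at least $(k/2)^{h-2(g-\mu(v))/k}$ kept leaves under it. For $h=0$ the exponent is at most 0, so the claim holds. For $h>0$ there are two cases.

- At least $k/2$ children of $v$ are kept. Each has $\mu\ge\mu(v)$, and we add up their inductive bounds.
- More than $k/2$ children are not kept. Then the last child has $\mu\ge\mu(v)+k/2$, and its inductive bound alone suffices.

Hence there are at least $(k/2)^{d-2g/k}$ kept leaves.

**Few of them share a round.** Let $U_t$ be the set of kept leaves with $\tau=t$. For $\ell\in U_t$ and $1\le j\le d$, consider the node at depth $j$ on the path to $\ell$. Let $m_j$ count its left siblings that have a leaf of $U_t$ under them.

Each such sibling lies on the path to a kept leaf of $U_t$, so it has $\tau\ge t$. Therefore $\sum_jm_j\le g$. The vector $(m_1,\dots,m_d)$ determines $\ell$ within $U_t$, by descending from the root. So $|U_t|\le\binom{d+g}{d}$ for each $t\le R$, and the lemma follows. ∎

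**Lemma 9.** *Inequality (4) holds.*

*Proof.* For $s\le x<e'$, all tasks from $x$ to $f(x)$ inclusive have costs in $(c/2,c]$.

Suppose first that $B<Pc$. Then $\mathrm{len}<2B/c$ on $[s,e')$, and each index lies in at most $Pc/B+1\le2Pc/B$ windows. Since $\mathrm{len}$ is non-decreasing, the sum in (4) is at most $4P$.

Now suppose that $B\ge Pc$, and consider a window $[l,r]$ with $l<r$. We have $r-l\le2P$ and $f(r)>f(l)$. From $C(f(r))\le C(r)+B$ and $C(f(l)+1)>C(l)+B$ we obtain
$$(f(r)-f(l)-1)\,c_{f(r)}\le C(f(r))-C(f(l)+1)\le(r-l)\,c_l .$$
Therefore
$$\mathrm{len}(r)-\mathrm{len}(l)\le1+(r-l)\frac{c_l-c_{f(r)}}{c_{f(r)}}\le1+\frac{4P}{c}\big(c_l-c_{f(r)}\big).$$
The final bound also holds when $l=r$.

Every index $x\in[l_j,f(r_j)]$ satisfies $(j-1)B\le C(x)-C(s)\le(j+1)B$. So each index lies in at most three of these intervals. The costs decrease by less than $c/2$ in total on $[s,e)$, and hence $\sum_j(c_{l_j}-c_{f(r_j)})\le3c/2$. The sum in (4) is thus at most $P+6P=7P$. ∎
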